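\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qp}{\mathbb{Q}_{\ge 0}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\dict}{\mathcal{D}}
\newcommand{\cone}{\mathsf{cone}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\LStar}{\ensuremath{\mathtt{L}^{\!\star}}}

\title{Learning Unary Weighted Automata over the \\ Nonnegative Rationals in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Over the semiring of nonnegative rationals, the weighted \LStar\ algorithm can diverge even when the alphabet has one letter. We show that one-letter automata over this semiring can nevertheless be learned, with hypotheses over the same semiring, in time polynomial in the bit size of the target. The result extends to any alphabet for targets supported on words with a fixed maximum number of blocks of equal letters. It rests on an algorithm for the positive realisation problem: if a linear recurrence sequence has a nonnegative rational realisation of bit size $L$, we find one of size polynomial in $L$, in time polynomial in $L$ and the input.
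\end{abstract}

\section{Introduction}

In Angluin's model of active learning~\cite{angluin}, a learner identifies an automaton by asking membership and equivalence queries. Her \LStar\ algorithm extends to weighted finite automata (WFAs) over fields~\cite{bv}, and van Heerdt, Kupke, Rot and Silva~\cite{hkrs} extended it to principal ideal domains. Polynomial-time algorithms are now known for the integers~\cite{bcsw} and for number rings~\cite{agps}.

Weights that represent probabilities or quantities cannot be negative, and for such weights the picture is different. It was shown in~\cite{hkrs} that the weighted algorithm diverges over $\N$ on a two-state automaton with a single letter. The obstruction persists over $\Qp$, and it concerns all hypotheses whose states are rows of the Hankel matrix~\cite{dj}. One can learn such a target over $\Q$, but the result may have negative weights.

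For one letter, removing the negative weights is the \emph{positive realisation problem} of systems theory. It has long been known which sequences have a positive realisation~\cite{soittola,adfb}, but finding a small one is a standing problem~\cite{survey,cjm}. To our knowledge, no general algorithm was known whose output is guaranteed to be at most polynomially larger than the best possible.

This paper gives such an algorithm. Sizes are measured in bits throughout. Our contributions are the following.
\begin{enumerate}
\item We introduce a learning algorithm for WFAs over $\Qp$ that combines automata from a precomputed \emph{dictionary} by linear programming (Section~\ref{sec:algo}).
\item We prove that every one-letter WFA over $\Qp$ splits, after polynomially many steps, into polynomially many slowly varying sequences on arithmetic progressions of small difference. We construct small dictionaries for such sequences (Sections~\ref{sec:tame} and~\ref{sec:decomp}).
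\item We deduce that one-letter WFAs over $\Qp$ are learnable in polynomial time with hypotheses over $\Qp$. For each fixed $k$, the same holds over any alphabet for targets that vanish on words with more than $k$ blocks of equal letters (Theorem~\ref{thm:main}).
\item We obtain positive realisations of size polynomial in that of the smallest rational one, in time polynomial in that size and the input. No assumption is made on the poles (Theorem~\ref{thm:real}). This covers continuous time and absorption times of Markov chains as well (Corollary~\ref{cor:systems}).
\end{enumerate}
We do not treat hypotheses over $\N$, or unrestricted targets over larger alphabets. Section~\ref{sec:overview} explains the difficulties through examples.

\section{Overview of the Approach}\label{sec:overview}

A language over one letter is a sequence $f(0),f(1),\ldots$, which we identify with the series $\sum_t f(t)x^t$. We write $\sigma$ for the shift, $(\sigma f)(t)=f(t+1)$. The rows of the Hankel matrix are the sequences $\sigma^jf$.

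\subsection{Example: Subtracting Rows}

The counterexample of~\cite{hkrs} is $f(t)=2^t-1$, whose $j$th row is $2^j\cdot2^t-1$. Suppose this row were a nonnegative combination of earlier ones. The constant terms force the coefficients to sum to $1$, so $2^j$ would be an average of smaller numbers. Hence no finite set of rows is closed under the shift.

A state need not be a row, however. The difference $g=(\sigma-1)f$ is the sequence $2^t$. The equations $\sigma f=f+g$ and $\sigma g=2g$, with outputs $f(0)=0$ and $g(0)=1$, describe a two-state automaton with nonnegative weights. More generally, for numbers $y_1,y_2,\ldots\ge0$ we can use as states the sequences $(\sigma-y_k)\cdots(\sigma-y_1)f$. They form a chain with nonnegative transitions. We have to make their outputs nonnegative and end the chain soon.

\subsection{Three Difficulties}

Consider three particles, each of which survives a step with probability $\lambda=1-2^{-s}$. The probability that after $t$ steps all or none are alive is
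\[
f(t)=\lambda^{3t}+(1-\lambda^t)^3=1-3\lambda^t+3\lambda^{2t}.
\]
Counting the live particles gives a four-state automaton of size $O(s)$.

The first difficulty is the \emph{time scale}. A standard construction unrolls the sequence until its dominant term takes over (see~\cite{cjm}), which here takes about $2^s$ steps. We instead let the $y_k$ approach the dominant root geometrically, so that a chain of polynomial length covers exponential time. Its outputs are nonnegative if $f$ cannot increase abruptly. We prove that small nonnegative automata have this property, once periodic behaviour is separated out.

The second difficulty is \emph{periodicity}. The common period of an automaton with many cycles can be superpolynomial, so we cannot treat each residue class separately. We split $f$ into overlapping parts, each with a small period.

The third difficulty is \emph{hidden roots}. The eigenvalue $\lambda^3$ of the automaton above cancels in $f$, so no query reveals it. In general such eigenvalues do occur in the parts of $f$, and may even dominate them. We construct a linear map that fixes $f$ and replaces the hidden roots by numbers that the learner can compute. The learner never computes this map. Its existence shows that a certain linear program is feasible.

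\section{Preliminaries}\label{sec:prelims}

A \emph{WFA} over an alphabet $A$ consists of a row vector $\alpha$, square matrices $M_a$ for $a\in A$, and a column vector $\beta$. It accepts the language $a_1\cdots a_t\mapsto\alpha M_{a_1}\cdots M_{a_t}\beta$. A \emph{positive automaton} is a WFA with all weights in $\Qp$. Its \emph{size} is the total length of the binary encodings of its weights, zeros included. A membership query returns the value of the target language on a word. An equivalence query submits a positive automaton, and the teacher says whether it accepts the target. We will not need counterexamples.

Products of sequences are products of series. From one-letter positive automata one computes in polynomial time positive automata for sums, products, and the series $x^ru(x^D)$, with $r,D$ in unary. The same holds for the sum over all source-to-sink paths of an acyclic graph whose edges are labelled by such automata.

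For a monic polynomial $q$, let $W_q$ be the space of sequences $u$ with $q(\sigma)u=0$. Sequences are real unless stated otherwise. As series, the elements of $W_q$ are the fractions with denominator $x^{\deg q}q(1/x)$ and numerator of degree less than $\deg q$. Each has a unique expansion
\[
u=\sum_{\lambda,j}c_{\lambda,j}E_{\lambda,j},\qquad E_{\lambda,j}(t)=\binom tj\lambda^{t-j},
\]
where $\lambda$ is a root of $q$ and $j$ is less than its multiplicity. The terms with a given $\lambda$ form the \emph{part} $u_\lambda$ of $u$, and $\lambda$ is a \emph{root} of $u$ if $u_\lambda\ne0$. We put $\|u\|=\sum|c_{\lambda,j}|$, so that $|u(0)|\le\|u\|$. Finally, $G_\theta=1/(1-\theta x)$, so $G_\theta^m(t)=\binom{t+m-1}{m-1}\theta^t$.

A quantity is \emph{polynomial} if it is bounded by a fixed polynomial in the size of the data under discussion. A positive number is \emph{moderate} if the absolute value of its logarithm is polynomial. We use polynomial-time linear programming~\cite{schrijver} and three standard facts.
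\begin{description}
\item[(F1)] Consider algebraic numbers whose minimal polynomials have polynomial size. This property is preserved by a bounded number of field operations, conjugations, moduli, and powers or roots of polynomial exponent. The results can be computed, compared and approximated in polynomial time, and the nonzero ones have moderate modulus~\cite{lll,bpr}. A root of unity of polynomial degree has polynomial order.
\item[(F2)] For $q\in\Q[z]$, the norms $\|u\|$ and $\max_{t<\deg q}|u(t)|$ on $W_q$ agree up to a moderate factor. This follows from (F1) and the confluent Vandermonde determinant.
\item[(F3)] If $v$ is a combination of the $E_{\lambda,j}$ with $j<\nu$, and $\varphi$ is a polynomial, then
$\|\varphi(\sigma)v\|\le\nu\epsilon^{-\nu}\|v\|\max_{|z-\lambda|\le\epsilon}|\varphi(z)|$ for $0<\epsilon\le1$.
This is Cauchy's estimate applied to $\varphi(\sigma)E_{\lambda,j}=\sum_i\varphi^{(i)}(\lambda)E_{\lambda,j-i}/i!$.
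\end{description}

To locate eigenvalues we define, for integers $K\ge2$,
\begin{align*}
S_K&=\{z\in\mathbb C : |1-z|\le K(1-|z|)\},\\
\Omega_K&=\{\zeta z : z\in S_K,\ \zeta\text{ a root of unity of order at most }K\}.
\end{align*}
The set $S_K$ contains $[0,1]$ and meets the unit circle only in $1$. It is closed under products, since $|1-zw|\le|1-z|+|z||1-w|$. Hence $\Omega_K$ is closed under powers and under multiplication by $[0,1]$.

\begin{lemma}\label{lem:region}
\begin{enumerate}
\item[(a)] Points of $\Omega_K\setminus S_K$ have distance more than $K^{-2}$ from $1$.
\item[(b)] For every $D\ge1$, each point of $S_K$ has a $D$th root in $S_{4K}$.
\item[(c)] Each $z\in\Omega_K$ with $|z|<1$ is interior to the convex hull of the $k$th roots of unity, for some even $k$ with $8\le k\le4K^2$.
\item[(d)] The eigenvalues of a nonnegative $n\times n$ matrix with $n\ge3$ and spectral radius $\rho$ lie in $\rho\,\Omega_{2n}$.
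\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $z=\zeta z_0$ with $z_0\in S_K$ and $\zeta\ne1$. Then $4/K\le|1-\zeta|\le|1-z|+|1-z_0|\le(K+1)|1-z|$.

(b) Let $z=re^{i\phi}\in S_K$ with $r>0$ and $|\phi|\le\pi$. Then $|\phi|\le3K\ln(1/r)$. This is clear for $r<1/2$, and otherwise follows from $|1-z|\ge2\sqrt r|\phi|/\pi$. The inequality passes to principal roots. Conversely,
\begin{equation}\label{eq:log}
|\phi|\le K'\ln(1/r)\quad\text{implies}\quad|1-re^{i\phi}|\le1-r+r|\phi|\le(K'+1)(1-r).
\end{equation}

(c) Let $z=\zeta z_0$, let $k$ be $4K$ times the order of $\zeta$, and put $y=\pi/k$, so that $K\tan y<1$. It suffices to treat $z_0$. If $|\arg z_0|\le y$, the relevant edge inequality is
$\re z_0\cos y+|\im z_0|\sin y<\cos y$, and it holds since $|\im z_0|\le K(1-|z_0|)$. Otherwise $1-|z_0|\ge(\sin y)/K>1-\cos y$, so $z_0$ is inside the inscribed circle.

(d) We may take $\rho=1$. The Dmitriev--Dynkin inequality~\cite{dd,ks} says that every eigenvalue $\mu$ of such a matrix satisfies $\re\mu+|\im\mu|\tan(\pi/n)\le1$. For an eigenvalue $\lambda\ne0$, Dirichlet's theorem gives $p\le2n$ with $\lambda^p=re^{i\phi}$ and $|\phi|\le\pi/n$. The inequality for the $p$th power of the matrix gives
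$\ln(1/r)\ge\int_{\pi/n-|\phi|}^{\pi/n}\tan y\,dy\ge|\phi|/n$.
By~\eqref{eq:log}, the principal $p$th root of $\lambda^p$ lies in $S_{n+1}$. \qed
\end{proof}

\section{General Algorithm for Positive Automata}\label{sec:algo}

The algorithm of~\cite{hkrs} relies on a strategy for closing tables. Ours relies on a strategy for proposing states.

\begin{definition}[Dictionary]
A \emph{dictionary} $\dict$ is a finite list of one-letter positive automata. We write $\cone(\dict)$ for the set of nonnegative real combinations of their sequences.
\end{definition}

\begin{definition}[Dictionary strategy]\label{def:strategy}
A \emph{dictionary strategy} is a polynomial-time algorithm that maps a monic $q\in\Q[z]$ and a number $L$ in unary to a dictionary $\dict(q,L)$ with the following property. Whenever $f_1,\dots,f_l$ are accepted by positive automata of total size at most $L$, there is a linear map $\Pi$ on the real linear recurrence sequences that fixes $W_q$ pointwise and sends each $f_i$ into $\cone(\dict(q,L))$.
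\end{definition}

In particular, this cone contains every element of $W_q$ that has a positive automaton of size at most $L$.

A \emph{block} of a word is a maximal run of equal letters. A \emph{pattern} is a word $a_1\cdots a_l$ in which consecutive letters differ. For a language $\lang$, it determines the function
\[
F(s_1,\dots,s_l)=\lang(a_1^{s_1+1}\cdots a_l^{s_l+1})
\]
on $\N^l$. We write $\sigma_j$ for the shift in the $j$th argument. Algorithm~\ref{alg:main} learns each of these functions over $\Q$ and then expresses it in a dictionary. A round is abandoned if one of its steps has no solution.

\begin{algorithm}[ht]
\caption{Learning a target supported on words with at most $k$ blocks}\label{alg:main}
\begin{algorithmic}[1]
\For{$L=1,2,4,\ldots$}
\State $\mathcal H\gets$ an automaton with value $\lang(\varepsilon)$ on $\varepsilon$ and $0$ elsewhere
\For{each pattern $a_1\cdots a_l$ with $1\le l\le k$}
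\State query $F$ on $[0,2L)^l$
\For{$j=1,\dots,l$}
\State $q_j\gets$ a monic polynomial of least degree $\le L$ with $q_j(\sigma_j)F=0$ on $[0,L)^l$
\EndFor
\State $\widehat F\gets$ the element of $W_{q_1}\otimes\cdots\otimes W_{q_l}$ with the initial values of $F$
\State solve $\widehat F=\sum y_{g_1,\dots,g_l}\,g_1\otimes\cdots\otimes g_l$ for $y\ge0$, with $g_j\in\dict(q_1\cdots q_l,3L^2)$\label{line:lp}
\State add the corresponding positive automaton to $\mathcal H$
\EndFor
\If{the teacher accepts $\mathcal H$} \Return $\mathcal H$\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness of the general algorithm]\label{thm:general}
Fix $k$ and a dictionary strategy. Suppose that $\lang$ has a positive automaton of size $L_*$ and vanishes on words with more than $k$ blocks. Then Algorithm~\ref{alg:main} returns a positive automaton for $\lang$ in time polynomial in $L_*$, after $O(\log L_*)$ equivalence queries.
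\end{theorem}
\begin{proof}
Put $q=q_1\cdots q_l$, and let $N$ be $\deg q$ plus the number of states in the dictionary. Both sides of the equation on line~\ref{line:lp} satisfy a common recurrence of order $N$ in each argument. It therefore suffices to impose the equation on $[0,N)^l$, which gives a linear program of polynomial size. The function $g_1\otimes\cdots\otimes g_l$ is realised by concatenating automata for $xg_1,\dots,xg_l$ over the letters $a_1,\dots,a_l$. So each round with $L\le2L_*$ takes polynomial time.

Consider a round with $L\ge L_*$. The function $F$ satisfies a recurrence of order at most $L$ in each argument, so $q_j$ exists. The function $q_j(\sigma_j)F$ satisfies the same recurrences and vanishes on $[0,L)^l$, so it is zero. Thus $\widehat F=F\in W_q^{\otimes l}$.

Expanding the matrix product shows that $F$ is a nonnegative combination of tensor products of the sequences $t\mapsto(M_a^{t+1})_{ij}$. These have positive automata of total size at most $3L^2$. Take $\Pi$ as in Definition~\ref{def:strategy} and apply $\Pi^{\otimes l}$ to this combination. Since $\Pi^{\otimes l}$ fixes $F$, the linear program has a real solution, and hence a rational one. The hypothesis of this round is therefore correct. \qed
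\end{proof}

It remains to construct a dictionary strategy. From now on the alphabet has one letter.

\section{Dictionaries for Tame Sequences}\label{sec:tame}

In this section the roots are known, and they are described by a type.

\begin{definition}[Type]
A \emph{type} $(q,\theta,m,K)$ consists of a monic $q\in\Q[z]$, a root $\theta>0$ of multiplicity $m$, and an integer $K\ge2$ in unary, such that
\begin{itemize}
\item all other algebraic conjugates of $\theta$ have modulus less than $\theta$;
\item all roots of $q$ lie in $\theta\,\Omega_K$, and those of modulus $\theta$ have multiplicity at most $m$.
\end{itemize}
\end{definition}

By (F1) there is a moderate $\gamma$ such that the roots of modulus less than $\theta$ have modulus at most $(1-\gamma)\theta$. It follows that, for a moderate $C$,
\begin{equation}\label{eq:envelope}
|u(t)|\le C\|u\|\,G_\theta^m(t)\qquad\text{for all }u\in W_q\text{ and }t\in\N.
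\end{equation}
We abbreviate $G_\theta$ to $G$.

\subsection{Sequences Close to the Dominant Term}

The first lemma is a rational, quantitative form of the polygon constructions in~\cite{bfa,nms}.

\begin{lemma}\label{lem:simple}
Let $(q,\theta,1,K)$ be a type in which $\theta$ is the only root of modulus $\theta$. There is a moderate $\delta$ such that, given a rational $u\in W_q$ with $\|u-cG\|\le c\delta$ for some $c>0$, one can compute a positive automaton for $u$ in polynomial time.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:region}(c) and (F1), there are regular polygons $\Sigma_\lambda$ and a moderate $\epsilon<1/2$ with $\lambda/\theta\in(1-2\epsilon)\Sigma_\lambda$ for all roots $\lambda\ne\theta$. Let $\mathcal P$ be the convex hull of $0$ and the sequences
\[
\re\bigl(\omega(\epsilon\theta)^jE_{\lambda,j}\bigr),
\]
where $\omega$ is a vertex of $\Sigma_\lambda$ and $j$ is less than the multiplicity of $\lambda$. In the space of elements of $W_q$ without $\theta$-part, $\mathcal P$ lies between two balls about $0$ of moderate radius. Every $v\in\mathcal P$ has $|v(0)|\le1$. From $\sigma E_{\lambda,j}=\lambda E_{\lambda,j}+E_{\lambda,j-1}$ we get $\sigma\mathcal P\subseteq(1-\epsilon)\theta\mathcal P$.

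Put $g=G+v/2$ for each listed generator $v$ of $\mathcal P$. The convex hull of $0$ and the sequences $2g$ is $\{cG+v : 0\le c\le2,\ v\in(c/2)\mathcal P\}$. It contains balls of a moderate radius $\epsilon'$ about $G$ and about each $\sigma g/\theta$. If the points $2g$ move by at most $\epsilon'/2$, the hull still contains the balls of half that radius, as one sees from support functions.

Replace each $g$ by a rational $\tilde g\in W_q$ within a small enough moderate distance, using (F2). The cone generated by the $\tilde g$ then contains a ball of moderate radius about $G$ and every $\sigma\tilde g$. Moreover $\tilde g(0)\ge0$. Take the $\tilde g$ as states, with outputs $\tilde g(0)$. Linear programming expresses $u$ and each $\sigma\tilde g$ in this cone, which gives the initial and transition weights. \qed
\end{proof}

\begin{lemma}\label{lem:tail}
For every type one can compute in polynomial time a dictionary $\mathcal T$ whose cone contains $1,G,\dots,G^m$ and all $G^m+e$ with $e\in W_q$ and $\|e\|\le\delta_0$, where $\delta_0$ is moderate.
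\end{lemma}
\begin{proof}
Let $\pi_d$ be the minimal polynomial of $\theta^d$. Let $q^\circ$ be the product, with multiplicities, of the irreducible factors of $q$ that have no root of modulus $\theta$. Define
\[
U_0=W_{z\pi_1q^\circ},\qquad U_d=W_{z^d\pi_d(z^d)}\quad(1\le d\le K).
\]
Each $U_d$ contains $1$ and $G$, and the conclusion of Lemma~\ref{lem:simple} holds in it. For $d=0$ this is immediate. For $d\ge1$, apply the lemma with the type $(z\pi_d,\theta^d,1,K)$ to the subsequences $u(dt+r)$, and interleave the results.

Fix $d$ and $1\le j\le m$. The space $U_d$ has a basis $x^i/Q$ with $0\le i\le n$, where $n\ge\deg Q$. The $j$-fold products of basis elements are the $x^i/Q^j$ with $i\le jn$. Call their span $U_d^j$. There is a moderate rational $\epsilon$ such that we can realise $\widehat G\pm\epsilon e$ for every basis element $e$ and every rational $\widehat G\in U_d$ close enough to $G$. For basis elements $e_1,\dots,e_j$, the series $B_l^\pm=\widehat G^l\pm\epsilon^le_1\cdots e_l$ satisfy
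\[
B_{l+1}^\pm=\tfrac12B_l^+(\widehat G\pm\epsilon e_{l+1})+\tfrac12B_l^-(\widehat G\mp\epsilon e_{l+1}).
\]
This is an acyclic graph of width two. We can therefore put all $\widehat G^j\pm\epsilon^jx^i/Q^j$ in $\mathcal T$, together with $1$. Their convex hull contains a ball in $U_d^j$ about $\widehat G^j$, of a moderate radius independent of $\widehat G$. We choose $\widehat G$ so close to $G$ that $G^j$ lies in the inner half of this ball.

An irreducible factor $\pi$ of $q$ with a root of modulus $\theta$ divides some $\pi_d(z^d)$, and then $W_{\pi^m}\subseteq U_d^m$. Also $W_{q^\circ}\subseteq U_0^m$. So every $e\in W_q$ is a sum of elements $e^{(d)}\in U_d^m$ with $\|e^{(d)}\|\le\|e\|$. Finally, $G^m+e$ is the average of the sequences $G^m+(K+1)e^{(d)}$. \qed
\end{proof}

\subsection{A Clock with Growing Steps}

We now build the chain of Section~\ref{sec:overview}. For the analysis we divide the $t$th term of every sequence by $\theta^t$. This makes $\theta=1$, respects products, and changes norms by moderate factors.

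A \emph{clock} with parameters $N\ge4$ and $J$ has $\ell=(J+1)N$ steps $\tau_1,\dots,\tau_\ell$. The first $N$ steps equal $1$. For $1\le j\le J$, the next $N$ steps share a value in $[2^j,2^{j+1})$. Put $y_i=1-1/\tau_i$. We choose the steps so that $\theta y_i$, with the original $\theta$, is a rational of polynomial length. Define
\begin{align*}
t_k&=\sum_{i\le k}\tau_i,& p_k(z)&=\prod_{i\le k}\bigl(1+\tau_i(z-1)\bigr),\\
\Gamma_k&=\prod_{i\le k}\frac{(1-y_i)x}{1-y_ix},& g_k&=\frac{\Gamma_k}{1-y_{k+1}x}.
\end{align*}
When the normalisation is undone, $\Gamma_k$ and $g_k$ become positive multiples of sequences with explicit positive automata. Iterating $(1-yx)u=u(0)+x(\sigma-y)u$ gives Newton's expansion
\begin{equation}\label{eq:newton}
u=\sum_{i<k}\bigl(p_i(\sigma)u\bigr)(0)\,g_i+\Gamma_k\cdot p_k(\sigma)u .
\end{equation}
The next lemma says that $p_k(\sigma)$ acts like a shift by $t_k$.

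\begin{lemma}\label{lem:clock}
\begin{enumerate}
\item[(a)] Let $k\ge N$, $t=\lceil t_k\rceil$ and $r=\sqrt N/(4t_k)$. For $|w|\le r$ we have $p_k(1+w)=(1+w)^t\psi(w)$, where $\psi$ is analytic, $\psi(0)=1$ and $|\psi|\le3$.
\item[(b)] Let $R\ge1$, $N\ge144R^2$ and $2^J\ge R/\gamma$. For $\lambda\in S_K$ with $|\lambda|\le1-\gamma$, let $k(\lambda)$ be the least $k\ge N$ with $t_k|1-\lambda|\ge R$. If $v$ is a combination of the $E_{\lambda,j}$ with $j<\nu$, then $\|p_{k(\lambda)}(\sigma)v\|$ and all $\|\sigma^sv\|$ with $s\ge t_{k(\lambda)}$ are at most $\epsilon_R\|v\|$, where
\[
\epsilon_R=3\nu(2/\gamma)^\nu e^{-R/(2K)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By construction, $\tau_i\le4t_k/N$ whenever $k\ge N$ and $i\le k+1$.

(a) We have $\tau_ir\le1/2$, and $|\log(1+y)-y|\le|y|^2$ for $|y|\le1/2$. Since $t\le2\sum_{i\le k}\tau_i^2$ and $\sum_{i\le k}\tau_i^2\le4t_k^2/N$, we get
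\[
|\log\psi(w)|\le r+\Bigl(t+\sum_{i\le k}\tau_i^2\Bigr)r^2\le\tfrac14+\tfrac34 .
\]

(b) The index $k=k(\lambda)$ exists by the choice of $J$. On the disc $|z-\lambda|\le\gamma/2$ we have $1-|z|\ge|1-\lambda|/(2K)$, so $|z|^s\le e^{-R/(2K)}$ for $s\ge t_k$. If $k=N$, then $p_k(z)=z^{t_k}$. If $k>N$, then $t_k\le2t_{k-1}$, so $|1-z|\le3R/t_k\le r$ on the disc, and (a) gives $|p_k(z)|\le3e^{-R/(2K)}$. Now apply (F3). \qed
\end{proof}

We record a consequence that will be used to replace hidden roots.

\begin{lemma}\label{lem:approx}
Given rationals $\theta>0$ and $\gamma,\epsilon\in(0,1)$, and $K,\nu$ in unary, one can compute in polynomial time a polynomial $Q$, with all roots rational and in $[0,\theta)$, that has the following property. For every $\lambda\in\theta S_K$ with $|\lambda|\le(1-\gamma)\theta$ and every $j<\nu$, some complex $w\in W_Q$ satisfies $|w(t)-\binom tj\lambda^t|\le\epsilon\theta^t$ for all $t$.
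\end{lemma}
\begin{proof}
Choose $R$ with $\epsilon_R\gamma^{-\nu}\le\epsilon$, a clock as in Lemma~\ref{lem:clock}(b), and $Q=\prod_i(z-\theta y_i)$. After normalising, apply~\eqref{eq:newton} with $k=k(\lambda)$, and let $w$ be the sum over $i<k$. The coefficients of $\Gamma_k$ are nonnegative and sum to $1$, and $|E_{\lambda,i}(t)|\le\gamma^{-\nu}$ for $i<\nu$. So every term of the remainder has modulus at most $\epsilon_R\gamma^{-\nu}$. \qed
\end{proof}

\subsection{Tame Sequences}

\begin{definition}[Tameness]
Given a type $(q,\theta,m,K)$, a sequence $u\in W_q$ is \emph{$(b,\delta,H,T)$-tame} if
\begin{description}
\item[(T1)] $\|u\|\le2^b$, and $u(t)\ge2^{-b}G_\theta^m(t)$ for all $t$;
\item[(T2)] the parts of $u$ with roots outside $\theta S_K$ have total norm at most $\delta$;
\item[(T3)] $u(t+s)\le H\theta^su(t)$ for all $t\le T$ and $0\le s\le t/H$.
\end{description}
\end{definition}

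The conditions become weaker as $H$ grows. It matters below that $\delta$ and $T$ are fixed before $H$.

\begin{proposition}[Dictionary for a type]\label{prop:tame}
For every type and every $b$ in unary there are moderate $\delta$ and $T$ with the following property. Given $H$ in unary, one can compute in polynomial time a dictionary whose cone contains all $(b,\delta,H,T)$-tame sequences.
\end{proposition}
\begin{proof}
The dictionary consists of the products of the elements of $\mathcal T$ from Lemma~\ref{lem:tail} with the sequences $g_k$ and $x^j\Gamma_k$, $j<m$, of a clock specified below. We normalise $\theta=1$, put $\nu=\deg q$, and assume $H\ge\max(3,m)$.

\emph{Step 1: a reserve.}
Let $u$ be tame, and let $e_0$ be the sum of its parts with roots outside $S_K$. Put $\eta=2^{-b-2}$ and $v=u-e_0-\eta G^m$. By~\eqref{eq:envelope} we can choose $\delta\le\eta\delta_0/\nu$ so that $|e_0|\le\eta G^m$ termwise. Then $u/2\le v\le u$, and all roots of $v$ lie in $S_K$.

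The part $v_1$ is a polynomial $\sum_{j<m}b_j\binom tj$ with $b_{m-1}\ge2^{-b-1}$. All other roots have modulus at most $1-\gamma$. Hence there is a moderate $T$ beyond which $v(t)$ is within a factor $1\pm\frac13$ of $b_{m-1}t^{m-1}/(m-1)!$. Together with (T3) this gives
\begin{equation}\label{eq:vharnack}
v(t+s)\le2Hv(t)\qquad\text{for all }t\in\N\text{ and }0\le s\le t/H .
\end{equation}

\emph{Step 2: the expansion.}
Choose a polynomial $R$ with $\epsilon_R\|v\|\le\min(\eta,\eta\delta_0/\nu)$ for all tame $u$. The clock will satisfy the hypotheses of Lemma~\ref{lem:clock}(b). Apply~\eqref{eq:newton} to $v_1$ with $k=\ell$, and to every other part $v_\lambda$ with $k=k(\lambda)$. We obtain
\begin{equation}\label{eq:expansion}
u=\sum_{k<\ell}c_kg_k+\Bigl(\eta G^m+\sum_{k\le\ell}\Gamma_ke_k\Bigr)+\Gamma_\ell\cdot p_\ell(\sigma)v_1 .
\end{equation}
Here $e_k=\sum_{k(\lambda)=k}p_k(\sigma)v_\lambda$ for $k\ge1$, and
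\[
c_k=\bigl(p_k(\sigma)v^{(k)}\bigr)(0),\qquad v^{(k)}=v_1+\sum_{k(\lambda)>k}v_\lambda .
\]
These are real, as $k(\bar\lambda)=k(\lambda)$. We show that the three summands of~\eqref{eq:expansion} lie in the cone.

\emph{Step 3: the coefficients $c_k$.}
For $k<N$ we have $c_k=v(k)\ge0$. Let $k\ge N$, and put
\[
t=\lceil t_k\rceil,\qquad h=\lfloor t/H\rfloor,\qquad Y=3Hv(t),\qquad\Delta=\sigma-1 .
\]
From time $t$ on, $v^{(k)}$ differs from $v$ by at most $\eta\le v(t)/2$. So $v^{(k)}(t)\ge v(t)/2$, and~\eqref{eq:vharnack} gives $|v^{(k)}(t+s)|\le Y$ for $0\le s\le h$.

The roots of $v^{(k)}$ satisfy $|1-\lambda|<R/t_k$. Apply (F3) with radius $\gamma/2$ to its parts with $\lambda\ne1$, and use $|\Delta^jv_1(t)|\le\|v\|t^{m-1-j}$ and (T1). This gives
\begin{equation}\label{eq:crude}
|\Delta^jv^{(k)}(t)|\le XY(2R/h)^j\qquad(j\ge0),
\end{equation}
with a moderate $X$ that does not depend on the clock.

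We next remove the factor $X$. Fix a polynomial integer $d\ge12R$ with $2^d\ge X$, and set $N=(2400d^2H^2)^2$. Then $h\ge t/(2H)\ge2d^2$. The polynomial
\[
P(s)=\sum_{j\le d}\binom sj\Delta^jv^{(k)}(t)
\]
differs from $v^{(k)}(t+s)$ at the integers of $[0,h]$ by at most $XY\sum_{j>d}(2R)^j/j!\le Y$. Markov's inequality states that $\max|P'|\le(2d^2/h)\max|P|$ on $[0,h]$. Comparing each point with the nearest integer gives $\max|P|\le2Y+\frac12\max|P|$, so $\max|P|\le4Y$. Repeated use of Markov's inequality now yields
\[
|\Delta^jv^{(k)}(t)|=|\Delta^jP(0)|\le4Y(2d^2/h)^j
\]
for $j\le d$. For $j>d$ the same bound on $|\Delta^jv^{(k)}(t)|$ follows from~\eqref{eq:crude}.

By Lemma~\ref{lem:clock}(a), $c_k=\sum_j\psi_j\Delta^jv^{(k)}(t)$, where the Taylor coefficients of $\psi$ satisfy $\psi_0=1$ and $|\psi_j|\le3(4t_k/\sqrt N)^j$. Therefore
\[
c_k\ge\frac{v(t)}2-12Y\sum_{j\ge1}\Bigl(\frac{16d^2H}{\sqrt N}\Bigr)^j\ge0 .
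\]

\emph{Step 4: the remainders.}
At most $\nu$ of the $e_k$ are nonzero, and each has norm at most $\eta\delta_0/\nu$. Equation~\eqref{eq:newton} for $G$ reads $G=\sum_{i<k}g_i+\Gamma_kG$. Hence
\[
\frac\eta\nu G^m+\Gamma_ke_k=\frac\eta\nu\sum_{i<k}g_iG^{m-1}+\Gamma_k\Bigl(\frac\eta\nu G^m+e_k\Bigr),
\]
which lies in the cone by Lemma~\ref{lem:tail}. So does any unused multiple of $G^m$.

\emph{Step 5: the end of the chain.}
We have $p_\ell(\sigma)v_1=\sum_{j<m}b_j'x^jG^{j+1}$ with $b'_j=\sum_{i<m-j}s_ib_{j+i}$, where $s_i$ is the $i$th elementary symmetric function of the steps. The last $N\ge m$ steps are at least $2^J$, so $s_{i+1}\ge2^Js_i/m$ for $i<m$. Choose a polynomial $J$ with $2^J\ge R/\gamma$ and $2^J\ge m^22^{b+1}\|v\|$ for all tame $u$. Then in each $b'_j$ the term containing $b_{m-1}$ outweighs the others, and $b'_j\ge0$. \qed
\end{proof}

\section{Decomposing Positive Automata}\label{sec:decomp}

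We now show that every positive automaton is built from tame sequences. We begin with two lemmas on stochastic matrices, whose bounds do not depend on the entries.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $P$ be a stochastic $n\times n$ matrix, $M\ge1$ and $0<\epsilon<1$. For all $Z$ above a threshold polynomial in $n$, $M$ and $\log(1/\epsilon)$,
\[
P^Z=C_0+\sum_{d=1}^nC_d\Bigl(\frac{I+P^d}2\Bigr)^M,
\]
where all $C_d$ are nonnegative and the row sums of $C_0$ are at most $\epsilon$.
\end{lemma}
\begin{proof}
A run of $n$ steps repeats a state. So for each starting state $i$ there are a state $j$ and times $s<s+d\le n$ such that the chain is in $j$ at both times with probability at least $n^{-3}$. Row $i$ of $P^n$ then dominates $n^{-3}$ times row $j$ of $P^{n-s}$, and also of $P^{n-s-d}$. It thus dominates their average, which is $n^{-3}$ times row $j$ of $P^{n-s-d}(I+P^d)/2$. This gives
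\[
P^n=B_0+\sum_{d=1}^nB_d\,\frac{I+P^d}2,
\]
where all $B_d$ are nonnegative, $B_0$ has row sums $1-n^{-3}$, and $\sum_{d\ge1}B_d$ has row sums $n^{-3}$. Since $P^n$ commutes with polynomials in $P$, induction gives
\[
P^{kn}=\sum_{d_1,\dots,d_k}B_{d_1}\cdots B_{d_k}\prod_{d_i\ne0}\frac{I+P^{d_i}}2 .
\]
In a term with at least $nM$ nonzero indices, some $d\ge1$ occurs $M$ times, and we assign the term to that $d$. The remaining terms form $C_0$. Its row sums equal the probability of fewer than $nM$ successes in $k$ independent trials with success probability $n^{-3}$. This is at most $\epsilon$ for polynomial $k$. Finally, multiply on the right by $P^{Z-kn}$. \qed
\end{proof}

\begin{lemma}[No abrupt increase]\label{lem:harnack}
For all $n$, $T\ge2$ and $0<\epsilon<1$ there are $M_0$ and $H$, polynomial in $n$, $\log T$ and $\log(1/\epsilon)$, with the following property. Let $P$ be a stochastic $n\times n$ matrix and $\Phi=((I+P)/2)^M$ with $M\ge M_0$. For $t\le T$ and $0\le s\le t/H$ we have
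\[
\Phi P^{t+s}\le2\Phi P^t+E
\]
entrywise, where $E$ is nonnegative with row sums at most $\epsilon$.
\end{lemma}
\begin{proof}
It suffices to treat $M=M_0$. Put $k=1+\lceil\log_2T\rceil$, $\epsilon'=\epsilon/(2k)$ and $\varphi_J(z)=((1+z^J)/2)^M$.

For $i<2n$, the ratio $\binom M{j-i}/\binom Mj$ is at most $1+1/(2k)$ as long as $j\le M/2+M/(64nk)$. By Hoeffding's inequality we can therefore choose a polynomial $M$ such that, for all $J$ and $0\le i<2n$,
\begin{equation}\label{eq:shift}
z^{iJ}\varphi_J=\varphi'+\varphi'',\qquad0\le\varphi'\le\Bigl(1+\frac1{2k}\Bigr)\varphi_J,\qquad\varphi''\ge0,\qquad\varphi''(1)\le\epsilon' .
\end{equation}
Inequalities between polynomials are meant coefficientwise. Let $Z$ be the threshold of Lemma~\ref{lem:smooth} for $M$ and $\epsilon'$, and put $H=2Z$.

We expand $\Phi P^t$ into terms $C\,\varphi_{J_0}(P)\cdots\varphi_{J_l}(P)P^{t'}$ with $C\ge0$, starting from the single term with $J_0=1$ and $t'=t$. A term is finished if $s<2nJ_l$. From an unfinished term we take a factor $(P^{2J_l})^Z$ out of $P^{t'}$, move it next to $C$, and apply Lemma~\ref{lem:smooth} to $P^{2J_l}$. This produces an error term, and terms with a further factor $\varphi_{J_{l+1}}(P)$, where $J_{l+1}=2dJ_l$ for some $1\le d\le n$.

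Since $J_l$ at least doubles, there are fewer than $k$ rounds. Each term uses at most $2Zs\le t$ factors $P$, so the expansion is possible. The error terms have total row sums at most $k\epsilon'$.

In a finished term we can write $s=\sum_js_jJ_j$ with $0\le s_j<2n$. By~\eqref{eq:shift}, the polynomial $z^s\prod_j\varphi_{J_j}$ is at most $2\prod_j\varphi_{J_j}$ plus a nonnegative polynomial with coefficient sum at most $k\epsilon'$. Multiplying the expansion by $P^s$ and summing proves the claim. \qed
\end{proof}

The next lemma supplies the lower bound in (T1). In the rest of this section, unqualified bounds refer to $L$.

\begin{lemma}\label{lem:primitive}
Let $f$ have a positive automaton of size at most $L$. Apart from polynomially many initial terms, $f$ is a sum of polynomially many series $x^sF(x^p)$ with $s$ and $p$ polynomial. Each $F$ has a positive automaton $(\alpha,B,\beta)$ of polynomial size such that
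\begin{itemize}
\item all entries of $\alpha$ are strictly positive;
\item the coordinate sequences of $B^t\beta$ span $W_q$ for a type $(q,\rho,m,K)$ of polynomial size, where $\rho$ is the spectral radius of $B$.
\end{itemize}
\end{lemma}
\begin{proof}
If the transition matrix is nilpotent, there is nothing to prove. Otherwise choose a state $i$ in a strongly connected component of maximal spectral radius, and let $p$ be the period of that component. We treat the runs that visit $i$. The other runs are handled by deleting $i$ and repeating the argument.

Cut each run at its first and last visit to $i$. Since series commute, these runs sum to $R(x^p)U(x)$, where $R(x^p)$ counts the closed walks at $i$ and $U$ counts the two outer segments. Here $R(t)=(C^t)_{ii}$ for a primitive rational matrix $C$. By the Perron--Frobenius theorem, its spectral radius $\rho$ is larger in modulus than the other eigenvalues, and hence than the other conjugates of $\rho$.

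Write $U=\sum_{r<p}x^rU_r(x^p)$. Each $U_r$ has a positive automaton of polynomial size and spectral radius at most $\rho$. For $U_r\ne0$, realise $RU_r$ by $C$ followed by this automaton, and trim the result. Every state is reachable from $i$, and $C$ is primitive. So after polynomially many steps the state vector is strictly positive, and we take it as $\alpha$.

The coordinate sequences of $B^t\beta$ span a shift-invariant space, which is $W_q$ for a rational divisor $q$ of the characteristic polynomial of $B$. These sequences are nonnegative, and their largest growth rate is $\rho$. A series $h$ with nonnegative coefficients satisfies $|h(x)|\le h(|x|)$. Hence $\rho$ is a root of $q$, and no root of the same modulus has higher multiplicity. Lemma~\ref{lem:region}(d) provides $K$. \qed
\end{proof}

\begin{theorem}[Decomposition]\label{thm:decomp}
Let $f$ have a positive automaton of size at most $L$. There are polynomial $b$ and $K$ and polynomially many \emph{pieces} $a$, each with a polynomial integer $D_a$ and a type $(q_a,\rho_a,m_a,K)$ of polynomial size, such that the following holds.

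For all $0<\kappa\le K^{-2}$, $0<\delta<1$ and $T\ge2$ there are $H$ and $Z_0$, polynomial in $L$, $1/\kappa$, $\log(1/\delta)$ and $\log T$, such that for $Z_0\le Z\le2^L$,
\[
\sigma^Zf=\sum_ac_a\,x^{r_a}u_a(x^{D_a}),\qquad c_a>0,\quad0\le r_a<D_a .
\]
Each $u_a$ is $(b,\delta,H,T)$-tame for the type of $a$. Moreover, its parts with $|\lambda/\rho_a-1|>\kappa$ have total norm at most $\delta$.
\end{theorem}
\begin{proof}
A long shift of $x^sF(x^p)$ has the form $x^r(\sigma^{Z'}F)(x^p)$ with $r<p$. So it suffices to treat one sequence $F$ from Lemma~\ref{lem:primitive}. Let it have $n-1$ states.

Since $G_\rho^m\in W_q$, we have $G_\rho^m(t)=\xi B^t\beta$ for a real vector $\xi$ of moderate norm. Since $\alpha$ is strictly positive, there is a moderate $\eta$ with $\alpha'=\alpha-\eta\xi\ge0$. Thus $F=F'+\eta G_\rho^m$, where $F'(t)=\alpha'B^t\beta$.

Put $T'=\max(2^L,3nT,100n/\kappa^2)$ and $\theta=\rho(1+1/T')$. The vector $h=(I-B/\theta)^{-1}\mathbf 1$ satisfies $h\ge\mathbf 1$ and $Bh\le\theta h$. Conjugate $B/\theta$ by the diagonal matrix of $h$, and add an absorbing state with output $0$. This gives a stochastic $n\times n$ matrix $P$ and vectors $\tilde\alpha,\tilde\beta\ge0$ with $F'(t)=\theta^t\tilde\alpha P^t\tilde\beta$. By Cramer's rule, their entries are at most $2^{\mathrm{poly}(L,\log T')}$.

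Apply Lemma~\ref{lem:smooth}, with $M$ and its error chosen below. Put $\Phi_0=I$ and $\Phi_d=((I+P^d)/2)^M$ for $d\ge1$, and define
\[
A_d(t)=\rho^{-Z}\theta^{Z+t}\,\tilde\alpha C_d\Phi_dP^t\tilde\beta,\qquad R=\eta\rho^{-Z}\sigma^ZG_\rho^m .
\]
These are nonnegative elements of $W_q$, and
\[
\rho^{-Z}\sigma^ZF=\sum_{d=1}^nF_d,\qquad F_d=A_d+(R+A_0)/n .
\]
The pieces are the pairs $(d,r)$ with $0\le r<d\le n$, with $u(t)=F_d(dt+r)$. The type of this piece is $(q^{(d)},\rho^d,m,K)$. Here the roots of $q^{(d)}$ are the $d$th powers of the roots of $q$, each with the largest multiplicity of a preimage. Passing from $F_d$ to $u$ sends $\lambda$-parts to $\lambda^d$-parts and increases norms by at most a moderate factor.

\emph{Condition (T1).} We have $\eta G_\rho^m/n\le F_d\le\rho^{-Z}\sigma^ZF$ termwise. As $Z\le2^L$, equation~\eqref{eq:envelope} and (F2) give (T1), with $b$ polynomial in $L$ alone.

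\emph{The small parts.} For $d\ge1$ we have $A_d=\varphi(\sigma)A_d^\circ$, where $\varphi(z)=((1+(z/\theta)^d)/2)^M$ and $A_d^\circ$ is defined like $A_d$ without $\Phi_d$. The norm of $A_d^\circ$ is at most $2^{\mathrm{poly}(L,\log T')}$, independently of $M$.

Let $\lambda$ be a root of $q$ such that $\mu=(\lambda/\rho)^d$ satisfies $|\mu-1|>\kappa$. As $|\mu|\le1$, we have $|1+\mu|/2\le1-\kappa^2/8$. Hence $|\varphi|\le(1-\kappa^2/10)^M$ on the disc of radius $\rho\kappa^2/(100n)$ about $\lambda$. By (F3), a polynomial $M$ makes the $\lambda$-part of $A_d$ as small as required. We choose the error in Lemma~\ref{lem:smooth} so that $\|A_0\|$ is as small as required and, by~\eqref{eq:envelope}, $A_0\le R$. This proves the last claim of the theorem. Condition (T2) follows by Lemma~\ref{lem:region}(a).

\emph{Condition (T3).} Apply Lemma~\ref{lem:harnack} to $P^d$, and take $M\ge M_0$ and $H\ge\max(m,20)$. Let $t\le T$ and $s\le t/H$, and put $\tau=dt+r$ and $\tau'=\tau+ds$. As $\tau',Z\le T'$, a sufficiently small $\epsilon$ in that lemma gives
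\[
\rho^{-\tau'}A_d(\tau')\le6\rho^{-\tau}A_d(\tau)+\eta/n .
\]
Also $\rho^{-\tau'}R(\tau')\le(1+1/H)^{m}\rho^{-\tau}R(\tau)$ and $\rho^{-\tau}R(\tau)\ge\eta$. With $0\le A_0\le R$, these bounds give $\rho^{-\tau'}F_d(\tau')\le H\rho^{-\tau}F_d(\tau)$. \qed
\end{proof}

\section{Learning over the Nonnegative Rationals}\label{sec:main}

The types in Theorem~\ref{thm:decomp} depend on the unknown automaton. We now exchange them for types that can be computed.

\begin{proposition}[Removing hidden roots]\label{prop:strategy}
A dictionary strategy exists.
\end{proposition}
\begin{proof}
Enlarge $L$ so that it exceeds the size of $q$ and a suitable absolute constant. All bounds refer to $L$. Apply Theorem~\ref{thm:decomp} to $f_1,\dots,f_l$ and pool the pieces. We fix parameters in the order
\[
\gamma,\quad K_1,\quad\kappa,\quad\eta,\quad b',\quad T,\quad\delta,\quad H,\quad Z .
\]
Each is chosen from a priori bounds in terms of $L$ and the earlier parameters, so the strategy does not need to know the pieces. Let $\nu$ be a polynomial bound on the number of pieces and on all $D_a$ and $\deg q_a$.

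\emph{Step 1: levels.}
The \emph{rate} of a piece is $\varrho_a=\rho_a^{1/D_a}$. Let $\Lambda_a=\{\lambda\ne0 : q_a(\lambda^{D_a})=0\}$ and $\Lambda=\bigcup_a\Lambda_a$. Let $V$ consist of the nonzero roots of $q$, their moduli, and one moderate integer that exceeds every possible rate.

By (F1) there is a moderate rational $\gamma$ such that any two moduli $y<y'$ of elements of $\Lambda\cup V$ satisfy $y\le(1-\gamma)y'$. For each positive $v\in V$, compute a rational $v^-$ of polynomial length with $(1-\gamma/2)v\le v^-<v$. For a rate $\varrho$, let $\mathsf{up}(\varrho)$ be the least positive element of $V$ that is at least $\varrho$.

Call a piece \emph{visible} if its rate lies in $V$, and \emph{hidden} otherwise. Its \emph{level} is $\theta_a=\varrho_a$ in the first case and $\theta_a=\mathsf{up}(\varrho_a)^-$ in the second. In the second case $\theta_a>\varrho_a$.

A \emph{class} is a coset of the group of roots of unity in $\mathbb C\setminus\{0\}$. It is \emph{hidden} if it meets $\Lambda$ but not $V$. For a hidden class $X$, let $\varrho_X$ be the least rate of a piece $a$ for which $\Lambda_a$ meets $X$. Put $v=\mathsf{up}(\varrho_X)$ and $\theta_X=v^-$. Whenever $\Lambda_a$ meets $X$ we have $\theta_X\le\theta_a$. This inequality is strict if $a$ is visible, and it is an equality if $\varrho_a\in X$.

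By Lemma~\ref{lem:region}(b) we can choose $\lambda_X\in X\cap\varrho_XS_{4K}$ that differs from an element of $\Lambda$ by a root of unity of polynomial order. If $X$ contains a positive real, we choose that number. We have $|\lambda_X|<v$. Otherwise $X$ would contain a root of maximal modulus of a piece of rate $v$, and hence $v$ itself. It follows that $\theta_X-|\lambda_X|\ge(v-|\lambda_X|)/2$, and therefore
\begin{equation}\label{eq:rep}
\lambda_X\in\theta_XS_{9K},\qquad|\lambda_X|\le(1-\gamma/2)\theta_X .
\end{equation}
By (F1), a polynomial $K_1\ge K$ bounds the order of every root of unity that is a quotient of two of the numbers in $\Lambda\cup V$ and the $\lambda_X$. Put $\kappa=1/(10KK_1)$.

\emph{Step 2: the linear map.}
Number the distinct pairs $(\varrho_a,m_a)$ of hidden pieces as $1,2,\ldots$ in decreasing lexicographic order. Let $\eta$ be a small moderate rational, fixed in Step~3. Put $\eta_{X,j}=\eta^i$ if the $i$th pair is $(\varrho,j+1)$ with $\varrho\in X$, and $\eta_{X,j}=0$ otherwise.

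For each positive $v\in V$, compute $Q_v$ by Lemma~\ref{lem:approx} with the parameters $v^-$, $\gamma/2$, $\eta^{\nu+1}$, $9K$ and $\nu$. By~\eqref{eq:rep}, for each hidden $X$ and $j<\nu$ there is a complex $w_{X,j}\in W_{Q_v}$, where $v=\mathsf{up}(\varrho_X)$, with
\[
\Bigl|w_{X,j}(t)-\binom tj\lambda_X^t\Bigr|\le\eta^{\nu+1}\theta_X^t .
\]
Define a linear map $\Pi_0$ on complex linear recurrence sequences by
\[
\binom tj(\zeta\lambda_X)^t\longmapsto\zeta^t\bigl(w_{X,j}(t)+\eta_{X,j}\theta_X^t\bigr)
\]
for hidden $X$, $j<\nu$ and roots of unity $\zeta$. It fixes all other $E_{\lambda,j}$. The added term $\eta_{X,j}\theta_X^t$ will raise each hidden piece to its level. Put
\[
\Pi u=\sum_{t<Z}u(t)x^t+x^Z\re\bigl(\Pi_0\sigma^Zu\bigr).
\]
Then $\Pi$ fixes $W_q$, because no root of $q$ lies in a hidden class.

The map $\Pi_0$ commutes with termwise multiplication by $\zeta^t$, and hence by any periodic sequence. So it preserves the property of being supported on a residue class. For each piece we can therefore write
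\[
\re\Pi_0\bigl(x^{r_a}u_a(x^{D_a})\bigr)=x^{r_a}u_a'(x^{D_a}).
\]
We show that $u'_a$ is tame for a computable type. Fix $a$ and drop it from $u_a,u_a',D_a,r_a,\rho_a$. Put $\theta=\theta_a^D$. Put $m=m_a$ if $a$ is visible, and $m=1$ otherwise.

\emph{Step 3: pointwise estimates.}
Up to a finitely supported sequence, $h=x^ru(x^D)$ is a sum $\sum c_{\lambda,j}\binom tj\lambda^t$ over $\lambda\in\Lambda_a$ and $j<\nu$. By (T1) and (F2), $\sum|c_{\lambda,j}|\le C$ for a moderate $C$ independent of $\eta$, $\delta$ and $T$.

Suppose that $a$ is visible. Then $|(\Pi_0h-h)(t)|\le2C\eta\theta_a^t$. By the lower bound in (T1), a small $\eta$ gives $u/2\le u'\le2u$.

Suppose that $a$ is hidden, and that its pair has number $i$. Only pairs numbered $i$ or higher contribute to $\Pi_0h$, so
\[
\bigl|(\Pi_0h-h)(t)-c(t)\eta^i\theta_a^t\bigr|\le2C\eta^{i+1}\theta_a^t,\qquad c(t)=\sum_\zeta c_{\zeta\varrho_a,m_a-1}\,\zeta^t .
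\]
The periodic function $c$ is the leading coefficient of $h$, in the sense that $h(t)=(c(t)+o(1))\binom t{m_a-1}\varrho_a^t$. By (T1), it has a moderate lower bound on the class $t\equiv r\pmod D$, independent of $\eta$, $\delta$ and $T$.

The terms of $c$ with $\zeta^D=1$ are constant on that class. The other terms come from the small parts in Theorem~\ref{thm:decomp}, so they total at most a moderate multiple of $\delta$. For small $\eta$ and all small enough $\delta$, the sequence $u'$ is therefore within a factor $2$ of $u+c'\eta^iG_\theta$, where $c'$ is moderate.

In both cases $u'$ is at least a moderate multiple of $G_\theta^m$. Since $\rho\le\theta$, it also satisfies (T3) for $\theta$, with $4H$ in place of $H$.

\emph{Step 4: computable types.}
Let $Y$ consist of $0$, the elements of $V$, the numbers $v^-$ and the roots of the $Q_v$. Let $\mathcal F$ be the set of minimal polynomials of the numbers $\zeta y^d$, where $y\in Y$, $1\le d\le\nu$, and $\zeta$ has order at most $K_1$. Let $\nu'$ bound $\nu$ and all $\deg Q_v$.

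For every $\vartheta$ of the form $v^d$ or $(v^-)^d$ and every $1\le j\le\nu$, define $q_{\vartheta,j}$ as a product over those $\pi\in\mathcal F$ whose roots all lie in $\vartheta\,\Omega_{K_1}$. The exponent of $\pi$ is $j$ if it has a root of modulus $\vartheta$, and $\nu'$ otherwise. List all tuples $(q_{\vartheta,j},\vartheta,j,K_1)$ that are types. By (F1), this takes polynomial time.

The tuple $(q_{\theta,m},\theta,m,K_1)$ is on the list, because $\theta$ is either rational or equal to $\rho$. We claim that $u'\in W_{q_{\theta,m}}$. Its terms are of three kinds.
\begin{itemize}
\item Terms left unchanged by $\Pi_0$. Their roots have minimal polynomials in $\mathcal F$ that divide $q_a$, so all conjugates lie in $\rho\,\Omega_K\subseteq\theta\,\Omega_{K_1}$. If a conjugate has modulus $\theta$, then $a$ is visible and the multiplicity is at most $m$.
\item Terms from the $w_{X,j}$. Their roots are $\zeta y^D$ with $y$ rational and $0\le y<\theta_a$, and their multiplicities are at most $\nu'$.
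\item The added terms. Their roots $\zeta\theta_X^D$ are simple, and $\theta_X\le\theta_a$ is rational.
\end{itemize}
This proves the claim, and it does so for every $u\in W_{q_a}$. By (F2), the linear map $u\mapsto u'$ has at most moderate norm, independently of $\delta$ and $T$. With Step~3, we obtain a polynomial $b'$ for which $u'$ satisfies (T1).

\emph{Step 5: condition (T2).}
Consider a root $\mu$ of $u$ with $|\mu/\rho-1|\le\kappa$, and a number $\lambda$ with $\lambda^D=\mu$. If the class of $\lambda$ is not hidden, this part is unchanged, and $\mu\in\rho S_K\subseteq\theta S_{K_1}$ by Lemma~\ref{lem:region}(a).

Otherwise $\lambda=\zeta\lambda_X$. The number $\mu_0=\lambda_X^D/\rho$ lies in $S_{4K}$ and has modulus at least $1-\kappa$. Hence
\[
|1-\zeta^D|\,|\mu_0|=|\mu_0-\mu/\rho|\le(4K+1)\kappa .
\]
A root of unity other than $1$ of order at most $K_1$ has distance at least $4/K_1$ from $1$. So $\zeta^D=1$, and the image of this part has its roots in $[0,\theta]\subseteq\theta S_{K_1}$.

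The remaining parts of $u$ have total norm at most $\delta$. So the parts of $u'$ with roots outside $\theta S_{K_1}$ have total norm at most a moderate multiple of $\delta$.

\emph{Step 6: the dictionary.}
Proposition~\ref{prop:tame} gives moderate $\delta'$ and $T$ that serve for $b'$ and all listed types. Choose a moderate $\delta$ that is small enough for Step~3 and makes the bound in Step~5 at most $\delta'$. Theorem~\ref{thm:decomp} then gives polynomial $H$ and $Z=Z_0$, and $Z\le2^L$ because $L$ is large. Every $u_a'$ is now $(b',\delta',4H,T)$-tame for a listed type.

Let $\dict(q,L)$ consist of the $x^t$ with $t<Z$ and all $x^{Z+r}g(x^D)$ with $0\le r<D\le\nu$. Here $g$ ranges over the dictionaries that Proposition~\ref{prop:tame} computes for the listed types, $b'$ and $4H$. Then $\Pi f_i\in\cone(\dict(q,L))$ for all $i$. \qed
\end{proof}

Combining Proposition~\ref{prop:strategy} with Theorem~\ref{thm:general} gives the learning result.

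\begin{theorem}[Learning over $\Qp$]\label{thm:main}
One-letter WFAs over $\Qp$ are learnable, with hypotheses over $\Qp$, in deterministic time polynomial in the size $L$ of the target. The learner asks $O(L)$ membership queries and $O(\log L)$ equivalence queries. For each fixed $k$, polynomial-time learnability also holds over arbitrary alphabets for targets that vanish on words with more than $k$ blocks.
\end{theorem}

\begin{theorem}[Positive realisation]\label{thm:real}
There is a deterministic algorithm that takes a one-letter WFA over $\Q$ and, if its sequence $f$ has a positive automaton, returns one. Let $L$ be the least size of a positive automaton for $f$. The output has size polynomial in $L$, and the running time is polynomial in $L$ and the size of the input.
\end{theorem}
\begin{proof}
Compute the minimal recurrence polynomial $q$ of $f$. It divides the characteristic polynomial of every automaton for $f$, so its size is polynomial in $L$. For $L'=1,2,4,\ldots$, test by linear programming whether $f\in\cone(\dict(q,L'))$. The test succeeds once $L'\ge L$, and a solution gives the automaton. \qed
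\end{proof}

\begin{corollary}\label{cor:systems}
If $f$ is a probability distribution on $\N$, the output in Theorem~\ref{thm:real} can be taken to be a rational Markov chain that stops after $t$ steps with probability $f(t)$. The theorem also holds for functions $\alpha e^{Mt}\beta$ with rational data, where a realisation counts as positive if $\alpha$, $\beta$ and the off-diagonal entries of $M$ are nonnegative.
\end{corollary}
\begin{proof}
For the first claim, trim the output $(\alpha,M,\beta)$. Then $h=\sum_tM^t\beta=(I-M)^{-1}\beta$ is strictly positive. Take initial probabilities $\alpha_ih_i$, transition probabilities $M_{ij}h_j/h_i$, and stopping probabilities $\beta_i/h_i$.

For the second claim, use in round $L'$ the sequence $\alpha(M+2^{L'}I)^t\beta$. It lists the derivatives at $0$ of $e^{2^{L'}t}\alpha e^{Mt}\beta$, so it does not depend on the realisation. Once $L'\ge L$, it has a positive automaton of size polynomial in $L'$, and one linear program finds such an automaton. Subtract $2^{L'}I$ from its matrix. \qed
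\end{proof}

\section{Discussion}\label{sec:discussion}

For one letter and nonnegative rational weights, the divergence found in~\cite{hkrs} comes from the choice of states. Daviaud and Johnson~\cite{dj} describe the limits of hypotheses built from rows of the Hankel matrix. Theorem~\ref{thm:main} shows that in this case other states can be found in polynomial time. Ferreira, Batz and Silva~\cite{fbs} take a different route to learning over semirings and search for hypotheses with an SMT solver.

The existence of positive realisations was characterised by Soittola~\cite{soittola}, and in systems theory and probability in~\cite{adfb,ocinneide}. General constructions include those of Czaja, Jaming and Matolcsi~\cite{cjm} and of Horv\'ath and Telek~\cite{ht}. Taghavian and Sj\"olund~\cite{ts} use linear programming to minimise within one canonical form, and Liu~\cite{liu} studies the complexity of exact minimisation. Theorem~\ref{thm:real} does not minimise exactly, but it competes with all rational positive realisations.

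Several of our ingredients have precedents. The invariant polygons of Lemma~\ref{lem:simple} come from~\cite{bfa,nms}. With equal steps, expansion~\eqref{eq:newton} corresponds to the Erlang tail of~\cite{ht}. Our clock stays short because its steps grow and each root is removed at its own time scale. The passage from integer points to an interval in Proposition~\ref{prop:tame} is the argument of Ehlich and Zeller~\cite{ez}. Lemma~\ref{lem:harnack} is a discrete-time relative of the steepest increase property of phase-type densities, conjectured by O'Cinneide and proved by Yao~\cite{yao}. Theorem~\ref{thm:decomp} can be read as a weighted counterpart of Chrobak's normal form~\cite{chrobak}.

The polynomials in our bounds have large degree, and we have not tried to reduce them. The bounds are in terms of bit size, and we do not know whether the number of states can be bounded by a polynomial in the least number of states alone. Over $\N$, our algorithm learns one-letter targets but may return fractional weights. Whether they can be learned in polynomial time with hypotheses over $\N$ remains open. So does the case of one-letter probabilistic automata that have stochastic transitions and outputs in $[0,1]$, where the hypothesis must respect an upper bound as well as nonnegativity.

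\begin{thebibliography}{99}
\bibitem{adfb} B.D.O. Anderson, M. Deistler, L. Farina, L. Benvenuti. Nonnegative realization of a linear system with nonnegative impulse response. \emph{IEEE Trans. Circuits Syst. I} 43, 1996.
\bibitem{angluin} D. Angluin. Learning regular sets from queries and counterexamples. \emph{Inf. Comput.} 75, 1987.
\bibitem{agps} Q. Aristote, S. van Gool, D. Petri\c{s}an, M. Shirmohammadi. Learning weighted automata over number rings, concretely and categorically. arXiv:2504.16596, 2025.
\bibitem{bpr} S. Basu, R. Pollack, M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem{survey} L. Benvenuti. Minimal positive realizations: a survey. \emph{Automatica} 143, 2022.
\bibitem{bfa} L. Benvenuti, L. Farina, B.D.O. Anderson. Filtering through a combination of positive filters. \emph{IEEE Trans. Circuits Syst. I} 46, 1999.
\bibitem{bv} F. Bergadano, S. Varricchio. Learning behaviors of automata from multiplicity and equivalence queries. \emph{SIAM J. Comput.} 25, 1996.
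\bibitem{bcsw} A. Buna-Marginean, V. Cheval, M. Shirmohammadi, J. Worrell. On learning polynomial recursive programs. \emph{POPL}, 2024.
\bibitem{chrobak} M. Chrobak. Finite automata and unary languages. \emph{Theor. Comput. Sci.} 47, 1986.
\bibitem{cjm} W. Czaja, P. Jaming, M. Matolcsi. An efficient algorithm for positive realizations. \emph{Syst. Control Lett.} 57, 2008.
\bibitem{dj} L. Daviaud, M. Johnson. Feasibility of learning weighted automata on a semiring. arXiv:2309.07806.
\bibitem{dd} N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 10, 1946.
\bibitem{ez} H. Ehlich, K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. \emph{Math. Z.} 86, 1964.
\bibitem{fbs} T. Ferreira, K. Batz, A. Silva. SMT-based active learning of weighted automata. arXiv:2605.07758, 2026.
\bibitem{hkrs} G. van Heerdt, C. Kupke, J. Rot, A. Silva. Learning weighted automata over principal ideal domains. \emph{FoSSaCS}, 2020. arXiv:1911.04404.
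\bibitem{ht} I. Horv\'ath, M. Telek. A constructive proof of the phase-type characterization theorem. arXiv:1502.00521, 2015.
\bibitem{ks} R.B. Kellogg, A.B. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. \emph{Linear Algebra Appl.} 20, 1978.
\bibitem{lll} A.K. Lenstra, H.W. Lenstra, L. Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261, 1982.
\bibitem{liu} Z. Liu. The complexity of minimal positive realization. arXiv:2610.27962, 2026.
\bibitem{nms} B. Nagy, M. Matolcsi, M. Szilv\'asi. Order bound for the realization of a combination of positive filters. \emph{IEEE Trans. Autom. Control} 52, 2007.
\bibitem{ocinneide} C.A. O'Cinneide. Characterization of phase-type distributions. \emph{Stochastic Models} 6, 1990.
\bibitem{schrijver} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{soittola} M. Soittola. Positive rational sequences. \emph{Theor. Comput. Sci.} 2, 1976.
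\bibitem{ts} H. Taghavian, J. Sj\"olund. Minimal positive Markov realizations. arXiv:2502.21102, 2025.
\bibitem{yao} R. Yao. A proof of the steepest increase conjecture of a phase-type density. \emph{Stochastic Models} 18, 2002.
\end{thebibliography}

\end{document}
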